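# Bridging Manifold Clusters Through Background Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual $k$-nearest-neighbor graphs are used in clustering because reciprocity is expected to stop outliers from bridging clusters. We determine how much noise it actually withstands. Sample $n$ points from disjoint closed $d$-manifolds in $\mathbb R^D$, add uniform Poisson noise of intensity $\lambda$, and take $k\asymp\log n$. Each component attaches to the background at the sharp threshold

$$
\lambda=(1+o(1))\;2^{\frac{d+1}{2}-2D}\Big(\frac{\pi\sigma}{e}\Big)^{\frac{D+1}{2}}\,2^{-\sigma}\,r^{-D},
\qquad \sigma=\sqrt{2D\log_2 n},
$$

where $r$ is the nominal $k$NN radius at its least densely sampled point. The unpruned graph therefore tolerates $n^{D/d-o(1)}$ outliers, far more than there are inliers. The threshold depends on neither curvature nor the distance between components. Below it, we find the worst-case offset-to-fill ratio needed for separation, up to a constant factor. This ratio grows slowly with the noise and then jumps. An adversary, in contrast, needs only $2\log_2\rho+O(1)$ points to fuse components with offset-to-fill ratio $\rho$.

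## 1 Introduction

A single path is enough to merge two clusters. Graph-based methods guard against spurious paths in several ways: they bound edge lengths, delete points of low density, or keep an edge only when its endpoints list each other as neighbors. The last device, reciprocity, is attractive because it requires no length scale.

Kinger, Dyballa and Zucker (2026) base their bracket for the number of clusters on this device. Their theorem compares the *offset* $\Delta$ between manifold components with the *fill distance* of the sample. A large ratio excludes cross-component edges from the mutual-$k$NN graph, and a small ratio produces them. Every observation in that theorem lies on a manifold. Their experiments identify background contamination as the hardest perturbation, and find that density pruning helps only in some cases.

We ask what reciprocity achieves on its own: *how much contamination fuses two separated components, and how much extra offset compensates for it?*

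The answer comes from a doubling mechanism. An outlier at distance $t$ from a well-sampled manifold has $k$ neighbors within distance about $t$. A mutual edge can therefore carry a path from height $t$ to height about $2t$, and no farther. To leave the manifold, a path needs a *ladder* with an outlier at every dyadic scale. The low rungs are very unlikely and the high rungs are almost free. Once a ladder reaches the typical spacing of the noise, it can travel anywhere.

We prove three results. First, we locate the contamination threshold, including its leading constant (Theorem 2). Second, we extend the offset-to-fill criterion to contaminated data, with a matching example (Theorem 4). Third, we show that the logarithm of the offset-to-fill ratio measures resistance to adversarial points (Theorem 6).

## 2 Background

*Mutual neighborhood graphs.* Brito et al. (1997) showed that logarithmic $k$ recovers separated clusters without background noise. Maier, Hein and von Luxburg (2009) treat full-dimensional clusters in noise, after removing points with a density estimator. Kinger et al. (2026) treat manifold components and bounded displacements of their samples. These results do not control paths through an unpruned background.

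*Low-dimensional clusters among outliers.* The closest work is Arias-Castro (2011). There, a fixed-radius graph with low-degree vertices deleted tolerates on the order of $(n/\log n)^{D/d}$ outliers. The nearest-neighbor result of that paper assumes no outliers. Guarantees under ambient noise are also known for higher-order affinities (Arias-Castro, Chen and Lerman, 2011), cluster trees (Balakrishnan et al., 2013), and longest-leg path distances (Little, Maggioni and Murphy, 2020). These methods use a common length scale or a deletion step. In the mutual graph, edges lengthen away from the clusters, so fixed-radius percolation bounds do not apply. We show that the exponent $D/d$ is nevertheless attained, and we compute the exact correction to it.

## 3 Cluster Separation Under Contamination

Fix $1\le d<D$. Let $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_K$ be a disjoint union of compact connected $d$-dimensional $C^2$ submanifolds of $\mathbb R^D$ without boundary, each of reach at least $\tau$. Let $\Omega$ be a bounded open convex set containing the $\tau$-neighborhood of $\mathcal M$.

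The sample $S_i$ consists of $n_i$ independent draws from a density $f_i$ on $\mathcal M_i$, with $0<f_-\le f_i\le f_+$. Put $S=\bigcup_i S_i$ and $n=\sum_i n_i$. The background $\Pi$ is a Poisson process of intensity $\lambda$ on $\Omega$. All these samples are independent. We assume

$$
n_i\asymp n,\qquad A_1\log n\le k\le A_2\log n,\qquad \lambda\le n^{A_3},
$$

where $A_1,A_2,A_3>0$ are arbitrary constants. Write $\Delta$ for the least distance between two components, and set

$$
h=(k/n)^{1/d},\qquad \rho=\Delta/h,\qquad \sigma=\sqrt{2D\log_2 n},\qquad \beta=\frac{D+1}{2}.
$$

The fill distance is of order $h$, so $\rho$ is the offset-to-fill ratio up to constants. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Definition 1 (Fusion).** Let $G_k^{\rm mut}$ join two points of $S\cup\Pi$ when each is among the $k$ nearest neighbors of the other, with ties broken by fixed labels. The samples $S_i$ and $S_{i'}$ are *fused* if some connected component of $G_k^{\rm mut}$ meets both.

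### 3.1 Contamination criterion

**Theorem 2 (Sharp contamination threshold).** Let the manifolds and densities be fixed, with each $f_i$ continuous.

*Critical intensities.* With $\omega_d$ the volume of the unit $d$-ball, define

$$
r_i=\Big(\frac{k}{\omega_d\,n_i\min f_i}\Big)^{1/d},\qquad
\Xi_n=2^{\frac{d+1}{2}-2D}\Big(\frac{\pi\sigma}{e}\Big)^{\beta}2^{-\sigma},\qquad
\lambda_i=\Xi_n\,r_i^{-D}.
$$

*Threshold statement.* Fix $\eta\in(0,1)$.

(i) If $\lambda\le(1-\eta)\lambda_i$, then w.h.p. every vertex connected to $S_i$ lies within distance $n^{-1/d+o(1)}$ of $\mathcal M_i$. In particular, $S_i$ is fused with no other sample.

(ii) Suppose some connected component of $\Omega\setminus\mathcal M$ borders both $\mathcal M_i$ and $\mathcal M_{i'}$. If $\lambda\ge(1+\eta)\max\{\lambda_i,\lambda_{i'}\}$, then w.h.p. $S_i$ and $S_{i'}$ are fused.

The condition in (ii) is automatic if $K=2$, by considering a shortest segment between the components. It is also automatic if $D-d\ge2$, since $\Omega\setminus\mathcal M$ is then connected.

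**Proof sketch.** The complete argument is in App. A.

*Step 1: follow the fastest ladder.* If the $k$NN radius on the manifold is $r$, then at height $t$ it is about $\sqrt{t^2+r^2}$. Under the substitution $t=r\cot\theta$, the map $t\mapsto t+\sqrt{t^2+r^2}$ halves $\theta$. After $j$ steps the greatest possible height is $r\cot(\pi/2^{j+1})\sim(2r/\pi)2^j$.

*Step 2: count paths, proving (i).* The expected number of $j$-step paths leaving the sample is roughly $n(\lambda r^D)^j2^{Dj^2/2}j^{-\beta j}$. The last factor arises because most steps must land in a thin cap of the neighbor ball. Near the threshold, the bottleneck is at $j\approx\sigma/D$. Evaluating the count there to within $e^{o(j)}$ locates $\lambda$ to within $1+o(1)$.

*Step 3: build a ladder, proving (ii).* A greedy construction attains the same count. A block percolation argument then joins ladders from different components.

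Path counting and block arguments are standard for geometric graphs (Penrose, 2003). A rare local structure that becomes unstoppable beyond a critical size is familiar from bootstrap percolation (Holroyd, 2003). The iterated doubling integrals resemble those in Mahler's partition problem (de Bruijn, 1948).

**Remark 3 (The value of reciprocity).** The threshold has order $(n/k)^{D/d}\sigma^\beta2^{-\sigma}$. The union-$k$NN graph, in contrast, fuses two fixed components whenever $\lambda\to\infty$ with $\lambda=o(k)$. If $A_1$ is large and $\lambda\le h^{-D}$, each $S_i$ also lies in a single component of $G_k^{\rm mut}$ w.h.p., so part (i) gives exact recovery of the partition of $S$ below $(1-\eta)\min_i\lambda_i$. Both facts are proved in App. A.6.

## 4 From the threshold to the offset-to-fill criterion

We now take $K=2$ and let the manifolds and densities vary with $n$, keeping $\tau$, $f_\pm$ and $\Omega$ fixed. For $\lambda>0$, put

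$$
L=\log_2\frac{\sigma^\beta}{\lambda h^D}.
$$

Larger $L$ means less noise. The threshold of Theorem 2 lies at $L=\sigma+O(1)$.

**Theorem 4 (Offset needed at a given contamination).** There are constants $C_*,\overline C,\underline C>0$ with the following property. Suppose $L\ge\sigma+C_*$, and define $\rho_c$ by

$$
\log_2\rho_c=\frac{L-\sqrt{L^2-\sigma^2/2}}{D}.
$$

(i) If $\rho\ge\overline C\rho_c$, then w.h.p. the samples are not fused.

(ii) Let the components be uniformly sampled concentric spheres of radii $1$ and $1+\Delta$ in $\mathbb R^{d+1}\subseteq\mathbb R^D$. If $\rho\le\underline C\rho_c$, then w.h.p. the samples are fused.

There are thus three regimes.

- If $\lambda\le n^{D/d-\varepsilon}$ for a fixed $\varepsilon>0$, then $\rho_c$ is bounded. The criterion of Kinger et al. survives with a larger constant.
- As $L$ decreases to $\sigma+C_*$, the required ratio rises to order $2^{(1-1/\sqrt2)\sigma/D}$, which is still $n^{o(1)}$.
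- After one more constant factor in $\lambda$, Theorem 2 shows that even a fixed offset, with $\rho\asymp(n/k)^{1/d}$, does not suffice.

**Merge events in a sweep.** The bracket of Kinger et al. is read from the merges that occur as $k$ increases. For the plain mutual graph in heavy noise, Theorem 2 locates these merges.

**Corollary 5 (Merge degrees).** In the setting of Theorem 2, let $D-d\ge2$ and put $k_i=\omega_d\,n_i(\min f_i)(\Xi_n/\lambda)^{d/D}$. If $k_i\asymp\log n$, then the least degree at which $S_i$ and $S_{i'}$ are fused is $(1+o_P(1))\max\{k_i,k_{i'}\}$.

To leading order, these degrees contain no information about where the components lie. Two distant, thinly sampled components merge before two nearby, well-sampled ones.

**Adversarial contamination.** Carefully placed points are much more damaging than random ones.

**Theorem 6 (Breakdown number).** Let $K=2$, $\lambda=0$ and $\rho\ge1$. W.h.p., the least number of points whose insertion fuses $S_1$ and $S_2$ in the mutual graph is $2\log_2\rho+O(1)$. In the union graph, one point suffices.

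Theorems 4 and 6 are proved in App. B.

## 5 Discussion

The results have three limitations. (i) They concern the mutual graph at a common degree $k$, as in the theorem of Kinger et al. We do not analyze the pruning and local degree adjustments of their algorithm. (ii) They describe this graph and are not lower bounds for all methods. (iii) They are asymptotic at fixed $D$. Since $\sigma$ grows slowly, we make no claim about the accuracy of the constant at practical sample sizes.

The assumption $d<D$ also matters. Much of the tolerance comes from the small volume of a tube around a lower-dimensional set. Full-dimensional blobs, such as those in the contamination experiments of Kinger et al., lack this protection and are outside our theorems.

---

**Appendix overview.** App. A proves Theorem 2, Remark 3 and Corollary 5. App. B proves Theorems 4 and 6.

## A Proof of Theorem 2

We first compare neighbor balls with those of a flat manifold. We then bound the volume of the set of paths, and finally construct paths that attain this bound.

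### A.1 Notation and standard facts

Balls are closed. The constants $c,C$ may change from line to line and never depend on $n$, which is taken large. Put

$$
N=\lfloor\sigma/D\rfloor,\qquad \Lambda=2^\sigma=n^{o(1)},\qquad
\kappa=2(8\pi)^{\frac{D-d-1}{2}}(4\pi)^{\frac d2},
$$

$$
v_j(r)=\kappa\Big(\frac{2r}{\pi}\Big)^D2^{D(j-1)/2}\Big(\frac{e}{jD}\Big)^\beta .
$$

Note that $N\asymp\sigma\asymp\sqrt k$. Direct multiplication gives $\lambda_iv_N(r_i)=2^{DN/2-\sigma}(\sigma/(DN))^\beta$. Since $n=2^{\sigma^2/(2D)}$,

$$
n\big(\lambda_iv_N(r_i)\big)^N=2^{(\sigma-DN)^2/(2D)}\Big(\frac{\sigma}{DN}\Big)^{\beta N}\asymp1. \tag{1}
$$

Two rules hold regardless of ties. If $B(x,R)$ contains more than $k$ vertices, every edge at $x$ has length at most $R$. If the balls of radius $\|x-y\|$ about two vertices $x,y$ each contain at most $k$ vertices, then $x$ and $y$ are adjacent.

We use four standard facts.

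- *Reach* (Federer, 1959, Thm. 4.18). For $p,z\in\mathcal M_i$, we have $\operatorname{dist}(z-p,T_p\mathcal M_i)\le\|z-p\|^2/(2\tau)$. We also use the usual consequences: near $p$ the manifold is a graph over its tangent plane, and $\operatorname{vol}(\mathcal M_i\cap B(p,r))\sim\omega_dr^d$ uniformly as $r\to0$.
- *Mecke's formula* (Last and Penrose, 2017, Ch. 4). The expected number of $j$-tuples of distinct points of $\Pi$ in a measurable set $E\subseteq\Omega^j$ is $\lambda^j|E|$.
- *Harris's inequality* (ibid., Ch. 20). Increasing events of a Poisson process are positively correlated.
- *Boundary connectivity* (Kesten, 1986, Lemma 2.23; Timár, 2013). Call two sites of $\mathbb Z^D$ $*$-adjacent if their $\ell^\infty$ distance is one. Let $F$ be finite and $*$-connected. Consider the sites $*$-adjacent to $F$ that can reach infinity by a nearest-neighbor path avoiding $F$. They form a nearest-neighbor connected set.

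### A.2 The neighborhood scale

**Lemma 7 (Uniform counts).** There are constants $C_0,c_0>0$ such that w.h.p.:

(a) every ball of radius $C_0h$ centered on $\mathcal M_i$ contains more than $k$ points of $S_i$;

(b) every ball of radius $c_0h$ contains at most $k/4$ points of $S$.

If $\lambda>0$, put $a=(k^{3/4}/\lambda)^{1/D}$. For any fixed $C,\delta>0$, w.h.p. also:

(c) every ball of radius $Ca$ contains at most $\delta k$ points of $\Pi$.

*Proof.* After halving or doubling the radius, it suffices to treat the centers in a net of polynomial size. Chernoff bounds give failure probabilities at most $\exp(-cC_0^dk)$, $(Cc_0^d)^{k/4}$ and $(C'k^{-1/4})^{\delta k}$ per center, respectively. Take $C_0$ large and $c_0$ small, and apply a union bound. ∎

Parts (a) and (b) depend only on $S$, and we assume them from now on. For $p\in\mathcal M_i$, define the *height* $u_p(x)=\operatorname{dist}(x,p+T_p\mathcal M_i)$ and the ball

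$$
B_{p,r}(x)=B\Big(x,\sqrt{u_p(x)^2+r^2}\Big).
$$

**Lemma 8 (Flattening).** Let $r\asymp h$ and $x\in B(p,\Lambda h)$, and let $\bar x$ be the point of $\mathcal M_i$ nearest to $x$. Uniformly in $p$ and $x$,

$$
\mathcal M_i\cap B(\bar x,(1-o(1))r)\subseteq\mathcal M_i\cap B_{p,r}(x)\subseteq B(\bar x,(1+o(1))r).
$$

*Proof.* Put $t=\|x-\bar x\|$. Near $p$, the manifold deviates at most quadratically from its tangent plane, so

$$
|t-u_p(x)|\le C(\Lambda h)^2. \tag{2}
$$

Hence $t^2=u_p(x)^2+O(\Lambda^3h^3)=u_p(x)^2+o(h^2)$. The vector $x-\bar x$ is normal at $\bar x$. For $z\in\mathcal M_i$, the reach inequality therefore gives

$$
\big|\,\|x-z\|^2-t^2-\|z-\bar x\|^2\big|\le(t/\tau)\|z-\bar x\|^2.
$$

Since $t\to0$, both inclusions follow. ∎

In the setting of Theorem 2, put $r(p)=(k/(\omega_dn_if_i(p)))^{1/d}\le r_i$. For fixed $\delta\in(0,1)$, call $p\in\mathcal M_i$ *regular* if every $x\in B(p,\Lambda h)$ satisfies

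$$
\#\big(S_i\cap B_{p,(1+\delta)r(p)}(x)\big)>k,\qquad
\#\big(S_i\cap B_{p,(1-\delta)r(p)}(x)\big)\le(1-\delta/4)k. \tag{3}
$$

**Lemma 9 (Most points are regular).** A given $p\in\mathcal M_i$ is irregular with probability at most $n^{-c}$, where $c=c(\delta)>0$. The same bound holds for a given sample point.

*Proof.* Take a $(\delta r(p)/4)$-net of $\mathcal M_i\cap B(p,2\Lambda h)$ with $n^{o(1)}$ points. By Lemma 8, it suffices that the two count bounds in (3) hold for the balls of radii $(1\pm\delta/2)r(p)$ about the net points. By uniform continuity of $f_i$, these counts have means $(1\pm\delta/2)^dk(1+o(1))$. Each bound thus fails with probability at most $e^{-ck}$. Conditioning on one sample point changes a count by at most one. ∎

### A.3 The volume of paths

Write $\mathbb R^D=T\oplus T^\perp$ with $\dim T=d$, and let $u(x)=\|x_\perp\|$. For a unit vector $\xi\in T^\perp$ and $\|z\|\le1$, define

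$$
Q(z)=1-\tfrac14\|\xi+z_\perp\|^2=\tfrac14\big[2(1-\langle z,\xi\rangle)+1-\|z_\perp\|^2\big].
$$

For a step starting at $x$, we always take $\xi=x_\perp/u(x)$. Then $Q$ measures how far the step falls short of doubling the height:

$$
u\big(x+u(x)z\big)=2u(x)\sqrt{1-Q(z)}. \tag{4}
$$

**Lemma 10 (One step).** For $s\ge0$, let $\varepsilon_s=\min\{1/4,\log(s+2)/(s+1)\}$ and

$$
\psi_+(s)=\int_{\|z\|\le1}e^{-sQ/2}\,dz,\qquad
\psi_-(s)=\int_{\|z\|\le1,\;Q\le\varepsilon_s}(1-Q)^{s/2}\,dz.
$$

Both are positive, and both are asymptotic to $\kappa s^{-\beta}$ as $s\to\infty$.

*Proof.* Write $z=(1-\zeta)\xi+z'+z''$, where $z''\in T$ and $z'\in T^\perp$ is orthogonal to $\xi$. The unit ball is given by $\|z'\|^2+\|z''\|^2\le2\zeta-\zeta^2$. On it,

$$
Q=\zeta-\zeta^2/4-\|z'\|^2/4\ge\zeta/2.
$$

Rescale $\zeta$ by $1/s$ and $(z',z'')$ by $1/\sqrt s$. The Jacobian is $s^{-\beta}$. Both rescaled integrands are dominated by $e^{-\zeta/4}$ on the set $\{2\zeta\ge\|z'\|^2+\|z''\|^2\}$. Since $s\varepsilon_s\to\infty$, both rescaled integrals converge to

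$$
\int_{2\zeta\ge\|z'\|^2+\|z''\|^2}e^{-\zeta/2+\|z'\|^2/8}
=2\int e^{-\|z'\|^2/8-\|z''\|^2/4}\,dz'\,dz''=\kappa. \qquad∎
$$

**Lemma 11 (Many steps).** Fix $x_0\in T$. Let $V_j(r)$ be the volume of the set of tuples $(x_1,\dots,x_j)$ with $\|x_{l+1}-x_l\|\le\sqrt{u(x_l)^2+r^2}$ for $0\le l<j$. Then

$$
V_j(r)\le v_j(r)^j\,e^{o(j)},
$$

where the error term depends only on $j,d,D$.

*Proof.* By scaling, take $r=1$. Put $R(u)=\sqrt{u^2+1}$ and $w(u)=1/\operatorname{arccot}u$. The identity $\cot(\theta/2)=\cot\theta+\csc\theta$ gives

$$
w(u+R(u))=2w(u).
$$

The function $w$ is increasing, $w(0)=2/\pi$, and $R\le\pi w/2$. As $u\to\infty$, each of $R/w$, $u/R$ and $uw'/w$ tends to one. We write $w(x)$ and $R(x)$ for the values at $u(x)$.

*One-step bounds.* A step from $x$ to $y\in B(x,R(x))$ has $w(y)\le2w(x)$. Call it *climbing* if $w(y)\ge\frac32w(x)$. For a set $E$ of steps from $x$, put

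$$
I_s(E)=2^{-s}w(x)^{-s-D}\int_Ew(y)^s\,dy.
$$

For all $x$ and all $s\ge0$,

$$
I_s(\text{all})\le C,\qquad I_s(\text{non-climbing})\le C(3/4)^s. \tag{5}
$$

We claim that for each $\delta>0$ there are $u_0,s_0$ such that

$$
I_s(\text{climbing})\le(1+\delta)\kappa(s+D)^{-\beta}\qquad\text{if }u(x)\ge u_0,\ s\ge s_0. \tag{6}
$$

Write $u=u(x)$, $R=R(x)$, $y=x+Rz$ and $\alpha=u/R\le1$. Then

$$
1-\frac{u(y)^2}{(u+R)^2}=\frac{2\alpha(1-\langle z,\xi\rangle)+1-\|z_\perp\|^2}{(1+\alpha)^2}\ge\alpha Q(z).
$$

Given $\gamma<1$, choose $u_0$ so that $u/R$, $uw'/w$ and $w/R$ all exceed $\gamma$ on $[u_0,\infty)$. A climbing step has $u(y)\ge u\ge u_0$, so

$$
\frac{w(y)}{2w(x)}\le\Big(\frac{u(y)}{u+R}\Big)^\gamma\le e^{-\gamma^2Q(z)/2}.
$$

Thus $I_s(\text{climbing})\le\gamma^{-D}\psi_+(\gamma^2s)$. Lemma 10 gives (6) when $\gamma$ is close to one.

*Iteration.* Integrate over $x_j,x_{j-1},\dots,x_1$ in that order. The step to $x_l$ then carries the exponent $s=(j-l)D$. If (6) applied at every step, the resulting bound would be

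$$
(2/\pi)^{jD}\,2^{Dj(j-1)/2}\,(1+\delta)^j\kappa^j(D^jj!)^{-\beta}
=(1+\delta)^jv_j(1)^je^{o(j)}. \tag{7}
$$

It remains to account for the steps where (6) does not apply. Call a step *early* if its exponent is at least $\sqrt j$. The early steps form an initial segment, and at most $\sqrt j+1$ steps are not early.

Partition the paths according to their set $F$ of non-climbing early steps. Since $w\ge2/\pi$, there is a $J=J(u_0)$ such that any $J$ consecutive climbing steps end at height at least $u_0$. For large $j$, (6) therefore applies to all early climbing steps except at most $J(|F|+1)$, whose positions are determined by $F$.

At the remaining steps use (5). Relative to (7), a step in $F$ costs a factor at most $Cj^\beta(3/4)^{\sqrt j}$, and any other remaining step costs at most $Cj^\beta$. Summing over $F$, the total extra factor is at most

$$
(Cj^\beta)^{J+\sqrt j+1}\Big(1+(Cj^\beta)^{J+1}(3/4)^{\sqrt j}\Big)^j=e^{o(j)}.
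$$

Since $\delta$ was arbitrary, the lemma follows. ∎

### A.4 No cross-component paths

Let $x_0,x_1,\dots$ be a path in the mutual graph with $x_0\in S$. By Lemma 7(a), $\|x_{l+1}-x_l\|\le\|x_l-x_0\|+C_0h$. Induction gives

$$
\|x_j-x_0\|\le C_0h(2^j-1). \tag{8}
$$

This holds whatever points are added to $S$.

A *tail of length $j$* is a path $x_0,\dots,x_j$ with root $x_0\in S$ and distinct $x_1,\dots,x_j\in\Pi$. For $j\le N$, it stays in $B(x_0,\Lambda h)$ by (8). Lemmas 7(a) and 8 then give

$$
x_{l+1}\in B_{x_0,r}(x_l)\qquad(0\le l<j) \tag{9}
$$

with $r=2C_0h$. If $x_0\in S_i$ is regular, (9) also holds with $r=(1+\delta)r_i$. By Mecke's formula, the expected number of tails of length $j$ from $x_0$, given $S$, is at most $\lambda^jV_j(r)$.

*Proof of Theorem 2(i).* Choose $\delta$ with $(1-\eta)(1+\delta)^D<1$. Count the tails of length $N$ rooted in $S_i$, on the event of Lemma 7(a). By Lemma 9, Lemma 11 and (1), their expected number is at most

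$$
n\lambda^NV_N((1+\delta)r_i)+n^{1-c}\lambda^NV_N(2C_0h)
\le\big[(1-\eta)(1+\delta)^D\big]^Ne^{o(N)}+n^{-c}C^N.
$$

This tends to zero, so w.h.p. there is no such tail.

Now take a shortest path from $S_i$ to any vertex connected to it. By (8), its first $N$ steps stay within $C_02^Nh=o(1)$ of $\mathcal M_i$, so they meet no other sample. The path therefore has fewer than $N$ steps. It ends within $C_02^Nh=n^{-1/d+o(1)}$ of $\mathcal M_i$. ∎

### A.5 Existence of a cross-component path

Adding outliers can destroy mutual edges, so fusion is not an increasing event. We will construct increasing configurations, and then certify their edges with Lemma 7(c).

Let $U$ be the component of $\Omega\setminus\mathcal M$ in part (ii). If $D-d\ge2$, it contains a thin punctured tube around $\mathcal M_i$. If $D-d=1$, it contains one whole side of that tube. At each $p\in\mathcal M_i$ we can thus choose a unit normal $\nu$ pointing into $U$.

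Choose $\delta$ with $(1+\eta)(1-\delta)^{4D}>1$, and put

$$
\lambda'=(1+\eta)\lambda_i\le\lambda,\qquad b=(\lambda')^{-1/D},\qquad r=(1-\delta)^2r_i.
$$

By the definition of $\lambda_i$,

$$
(2^Nh/b)^D\asymp\sigma^\beta. \tag{10}
$$

In particular, $h=o(b)$ and $k^4b=o(\Lambda h)$.

A *ladder at $p$* consists of a root $x_0\in S_i\cap B(p,b)$ and points $x_1,\dots,x_m\in\Pi\cap B(p,kb)$ with the following properties:

- the heights $u_p(x_l)$ increase, and $u_p(x_m)\ge\sqrt k\,b$;
- $x_{l+1}\in B_{p,r}(x_l)$ for every $l<m$;
- if $D-d=1$, the points $x_1,\dots,x_m$ lie on the $\nu$ side of the tangent plane.

**Lemma 12 (Probability of a ladder).** Given any $S$ satisfying Lemma 7(a), and uniformly in $p$, a ladder at $p$ exists with probability at least

$$
(b/h)^d\,n^{-1}\big[(1+\eta)(1-\delta)^{4D}\big]^Ne^{-o(N)}.
$$

*Proof.* The event is increasing, so we may assume that $\Pi$ has intensity $\lambda'$. Write $u=u_p$. We define regions $\Gamma_0,\Gamma_1,\dots$ in turn. We choose $x_{l+1}$ uniformly from $\Pi\cap\Gamma_l$, and fail if this set is empty.

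*The first steps.* Put $t_l=(1-\delta)r\cot(\pi/2^{l+1})$. Then $t_0=0$ and

$$
t_{l+1}-t_l=\sqrt{t_l^2+(1-\delta)^2r^2}.
$$

Fix $J\ge1$ with $2^{-J}\cot(\pi/2^{J+1})>(1-\delta)2/\pi$.

Take a maximal $h$-separated set of roots in $S_i\cap B(p,b)$. By Lemma 7(a) and volume comparison, there are $\asymp(b/h)^d$ roots. Each has height $O(b^2)=o(h)$.

For a small constant $\delta'\in(0,1/2)$, let $\Gamma_0$ be the disjoint union of the balls $B(x_0+t_1\nu,\delta'h)$ over the roots. The choice of $x_1$ determines $x_0$. For $1\le l<J$, put $\Gamma_l=B(x_0+t_{l+1}\nu,\delta'h)$. If $\delta'$ is small enough, these regions are disjoint, all these steps satisfy the ladder conditions, and

$$
u(x_J)\ge(1-\delta)^4\,2^J\,(2r_i/\pi). \tag{11}
$$

*The doubling steps.* For $J\le l<N$, put $s=(N-1-l)D$ and

$$
\Gamma_l=\{x_l+u(x_l)z:\ \|z\|\le1,\ Q(z)\le\varepsilon_s\}.
$$

By (4), the heights in $\Gamma_l$ lie in $[\sqrt3\,u(x_l),2u(x_l)]$. Since $3>2$, and by taking $\delta'$ small, every region lies strictly above all earlier ones. In codimension one, these steps do not cross the tangent plane.

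Each region is thus unexplored when it is reached. The defective density of $(x_1,\dots,x_N)$ on the set of admissible tuples is therefore

$$
\prod_{l<N}\frac{1-e^{-\lambda'|\Gamma_l|}}{|\Gamma_l|}\ \ge\ (\lambda')^N\prod_{l<N}\frac1{1+\lambda'|\Gamma_l|}.
$$

Here $\lambda'|\Gamma_0|\le C(h/b)^{D-d}\le1$. For $l\ge1$, (10) gives $\lambda'|\Gamma_l|\le C\sigma^\beta2^{-(N-l)D}$. The last product is consequently at least $e^{-C\log^2N}$.

To compute the volume of the admissible tuples, note that (4) gives

$$
\int_{\Gamma_l}u(y)^s\,dy=2^s\psi_-(s)\,u(x_l)^{s+D}.
$$

Given $x_J$, the admissible tuples $(x_{J+1},\dots,x_N)$ therefore have volume exactly

$$
u(x_J)^{D(N-J)}\prod_{l=0}^{N-J-1}2^{lD}\psi_-(lD).
$$

By (11), Lemma 10 and Stirling's formula, this is at least $(1-\delta)^{4DN}v_N(r_i)^Nh^{-DJ}e^{-o(N)}$. The first $J$ points contribute a volume of at least $c(b/h)^dh^{DJ}$. By (1), the first $N$ steps succeed with at least the probability stated in the lemma.

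*The last steps.* Since $\sum_{l<N}\varepsilon_{lD}=O(\log^2N)$, (4) and (10) give

$$
b\,e^{-C\log^2N}\le u(x_N)\le C\sigma^{\beta/D}b<\sqrt k\,b.
$$

Continue with regions of the same form, now with $Q\le1/4$. Each step multiplies the height by at least $\sqrt3$ and succeeds with probability at least $e^{-C\log^2N}$. After $O(\log^2N)$ steps, the height reaches $\sqrt k\,b$. The total cost is $e^{-O(\log^4N)}=e^{-o(N)}$.

The final height is at most $2\sqrt k\,b$, and the step lengths are bounded by a geometric series. The whole ladder therefore lies in $B(p,C\sqrt k\,b)\subseteq B(p,kb)$. ∎

Tile $\mathbb R^D$ by cubes of side $a=(k^{3/4}/\lambda)^{1/D}$. Note that $a\le k^{3/8}b$. Call a cube contained in $\Omega$ *occupied* if it meets $\Pi$, and *empty* otherwise. These cubes are empty independently, with probability $e^{-k^{3/4}}$.

Points in equal or face-adjacent cubes are within $2\sqrt D\,a$ of each other. By Lemma 7(c), two such outliers are adjacent whenever both are farther than $2\sqrt D\,a$ from $\mathcal M$. We also use that the closed cubes meeting a curve form a face-connected family.

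**Lemma 13 (Reaching the background).** W.h.p. there is a point $y\in U$ with the following properties:

- $k^2a/2\le\operatorname{dist}(y,\mathcal M_i)=o(1)$;
- all cubes within distance $k^2a$ of $y$ are occupied;
- the outliers in a cube containing $y$ are connected to $S_i$.

*Proof.* Suppose first that $2\sqrt D\,a\le c_0h$. By Lemma 7(b) and (c), any two vertices within $2\sqrt D\,a$ of each other are adjacent. Let $x_0$ be the first point of $S_i$. W.h.p. all the $O(k^{2D})$ cubes within $3k^2a$ of $x_0$ are occupied. Take $y=x_0+k^2a\,\nu$, and follow the cubes along the segment from $x_0$ to $y$.

Suppose now that $2\sqrt D\,a>c_0h$. The inequality $r(p)>(1-\delta)r_i$ holds on a fixed nonempty open subset of $\mathcal M_i$. In this subset, choose at least $c(k^4b)^{-d}$ deterministic sites that are $4k^4b$ apart. By Lemma 9 and Markov's inequality, w.h.p. at least half of them are regular. Condition on such an $S$.

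Call a site $p$ *successful* if it has a ladder and every cube meeting $B(p,k^4b)$ is occupied. There are $e^{O(\sqrt k)}$ such cubes, so the second event has probability $1-o(1)$. By Harris's inequality, a site is successful with at least half the probability in Lemma 12. Distinct sites depend on disjoint regions, so they are independent. The expected number of successful regular sites is at least

$$
c\,k^{-4d}h^{-d}n^{-1}\big[(1+\eta)(1-\delta)^{4D}\big]^Ne^{-o(N)}.
$$

This tends to infinity, because $h^{-d}=n/k$ and $\log k=o(N)$. So w.h.p. some regular site $p$ is successful.

Cut its ladder at the first point $x$ of height at least $20\sqrt D\,a$. Such a point exists because $a=o(\sqrt k\,b)$. Every step up to $x$ has length at most $Ca$, because $h\le Ca$.

Consider one of these steps, and the ball with that length as radius about either endpoint $z$. Since the heights increase, this ball lies in $B_{p,r}(z)$. As $r\le(1-\delta)r(p)$, it contains at most $(1-\delta/4)k$ points of $S_i$ by (3). It contains at most $\delta k/4$ outliers by Lemma 7(c), and no point of another sample. The step is therefore a mutual edge, and $x$ is connected to $S_i$.

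Let $y$ be obtained by moving a distance $k^2a$ from $x$, directly away from the tangent plane at $p$. The segment lies in $B(p,k^3b)$. By (2), it lies in $U$, and its distance to $\mathcal M$ equals its height up to $o(h)$. All cubes within $k^2a$ of the segment are occupied. Following the cubes along it proves the lemma. ∎

*Proof of Theorem 2(ii).* Let $y$ and $y'$ be given by Lemma 13 for the two components. Move each along its normal until it is at a small fixed distance from $\mathcal M$. The points of $U$ at that distance form a compact subset of the connected open set $U$, so they lie in a fixed compact path-connected subset of $U$. Hence $y$ and $y'$ are joined by a curve that stays at distance at least $k^2a/2$ from $\mathcal M\cup\partial\Omega$. Take a face-connected path of cubes along this curve.

There are polynomially many cubes in $\Omega$, and each belongs to at most $C^k$ $*$-connected sets of $k$ cubes. Such a set is entirely empty with probability $e^{-k^{7/4}}$. So w.h.p. every maximal $*$-connected cluster of empty cubes has fewer than $k$ cubes.

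Suppose the path meets such a cluster. The cluster is at distance at least $k^2a$ from $y$ and $y'$, so both end cubes lie outside its bounding box. The cube just before the first visit and the cube just after the last visit can therefore reach infinity while avoiding the cluster. By boundary connectivity, they are joined by a face-connected path of cubes $*$-adjacent to the cluster. These cubes are occupied, by maximality.

Make this replacement for each cluster in turn. The result is a path of occupied cubes within $O(ka)$ of the curve. It stays much farther than $2\sqrt D\,a$ from $\mathcal M$, so its outliers connect $S_i$ to $S_{i'}$. ∎

### A.6 Consequences

*Proof of Corollary 5.* At degree $k$, we have $\lambda/\lambda_i=(k/k_i)^{D/d}$. Apply Theorem 2 at the integer parts of $(1\pm\varepsilon)\max\{k_i,k_{i'}\}$, and use that the graphs increase with $k$. ∎

*Proof of Remark 3.* Let $K=2$, $\lambda\to\infty$ and $\lambda=o(k)$. Mark the points at fractions $0.45$ and $0.55$ of a shortest segment from $\mathcal M_1$ to $\mathcal M_2$. W.h.p. $\#\Pi<k$, and there are outliers $x,y$ within $\Delta/100$ of the two marks. Each lists its nearest sample point, and these lie in $S_1$ and $S_2$ respectively. Also $x$ lists $y$, which is closer to it than any sample point. The union graph thus joins $S_1$ to $S_2$.

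For the second claim, one value of $c_0$ in Lemma 7(b) works for all $A_1\ge1$. If $A_1$ is large, a net argument shows that w.h.p. each point of $\mathcal M_i$ is within $c_0h/3$ of $S_i$. If $\lambda\le h^{-D}$, then $h\le a$, so sample points within $c_0h$ of each other are adjacent by Lemma 7(b) and (c). Since $\mathcal M_i$ is connected, $S_i$ lies in one graph component. ∎

## B Proofs of Theorems 4 and 6

Suppose a path from $S_1$ to $S_2$ has $m$ interior vertices. Applying (8) from both ends to a middle vertex gives $\Delta\le4C_0h\,2^{m/2}$. That is,

$$
m\ge2\log_2\rho-2\log_2(4C_0). \tag{12}
$$

For Theorem 4, put $g(j)=jL-Dj^2/2$ and $j_*=\log_2\rho_c$. From the definition of $\rho_c$ and $L\ge\sigma$,

$$
2g(j_*)=\log_2n,\qquad 0\le j_*\le\frac{\sigma}{2D},\qquad g'\ge\frac\sigma2\ \text{ on }\Big[0,\frac\sigma{2D}\Big]. \tag{13}
$$

### B.1 No path above the critical offset

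*Proof of Theorem 4(i).* We have $\lambda h^D=\sigma^\beta2^{-L}$ and $(\sigma/j)^j\le e^\sigma$. For $1\le j\le N$, Lemma 11 therefore gives

$$
\lambda^jV_j(2C_0h)\le C^j(\sigma/j)^{\beta j}2^{-g(j)}\le2^{-g(j)+C\sigma}. \tag{14}
$$

Moreover,

$$
\log_2n-g(N)=\frac{(\sigma-DN)^2}{2D}-N(L-\sigma).
$$

If $C_*$ is large, it follows that w.h.p. there is no tail of length $N$. A shortest fusing path then has $m<N$ interior vertices, all of them outliers.

Let $j=\lceil j_*\rceil+J$, where $J$ is a constant integer chosen below, and let $\overline C=4C_02^{J+1}$. By (12), $m\ge2j$. If $2j\ge N$, this is already impossible.

Otherwise, the path contains two disjoint tails of length $j$. By (8), their roots are within $C_02^Nh$ of each other. By Lemma 7(b), there are at most $Cnk\,2^{ND}\le n2^{2\sigma}$ such pairs of roots. Apply Mecke's formula to the $2j$ distinct outliers, using (9), (13) and (14). The expected number of these pairs of tails is at most

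$$
n\,2^{-2g(j)+C\sigma}\le2^{-J\sigma+C\sigma}.
$$

The constant $C$ does not depend on $J$. Taking $J>C$ completes the proof. ∎

### B.2 Existence of a path below the critical offset

*Proof of Theorem 4(ii).* Take $\underline C\le1$. By (13), $\lambda(\rho_ch)^D\le\sigma^\beta2^{-\sigma/2}\le1$. By Lemma 7(c), w.h.p. every ball of radius $\max\{\Delta,c_0h\}$ contains at most $k/4$ outliers. In particular, any two vertices within $c_0h$ of each other are adjacent.

A given point of either sphere has a sample point of that sphere within $c_0h/2$, with probability at least $1-e^{-ck}$. If $\Delta\le c_0h/2$, apply this to $(1+\Delta)x$, where $x$ is the first point of $S_1$. This gives a direct cross edge.

Assume now that $\Delta>c_0h/2$. Put $q=2-10/\sigma$ and $t_l=(\Delta/2)q^{l-m}$ for $1\le l\le m$, where $m$ is the least positive integer for which $t_1\le c_0h/4$. Since $\log_2q=1-O(1/\sigma)$ and $\log_2\rho\le\sigma$,

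$$
m\le\log_2\rho+C,\qquad t_l\ge c\,2^lh.
$$

For any prescribed constant $J$, a small enough $\underline C$ thus ensures that $m\le j_*-J$.

For a unit vector $p\in\mathcal M_1$, consider the $2m-1$ disjoint cylinders

$$
\Big\{(1+s')p+v:\ |s'-s|\le\frac t\sigma,\ \ v\perp p,\ \ \|v\|\le\frac{t}{3\sqrt\sigma}\Big\},
$$

where $(s,t)$ runs over the pairs $(t_l,t_l)$ and $(\Delta-t_l,t_l)$. Call $t$ the size of the cylinder.

Such a point has norm between $1+s'$ and $1+s'+\|v\|^2$. It is therefore at distance at least $t(1-2/\sigma)$ from both spheres. Points in consecutive cylinders, of sizes $t$ and $qt$, are at distance at most

$$
t\sqrt{(1-7/\sigma)^2+1/\sigma}<t(1-2/\sigma).
$$

The two balls that certify an edge between them thus contain no sample points, so outliers in consecutive cylinders are adjacent.

The end cylinders lie within $c_0h/2$ of $p$ and $(1+\Delta)p$, respectively. Call $p$ *anchored* if each of these two points has a sample point of its own sphere within $c_0h/2$. If $p$ is anchored and all its cylinders meet $\Pi$, the samples are fused.

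A cylinder of size $t_l$ has volume at least $c\,t_l^D\sigma^{-\beta}$. Since $2^{lD-L}\le1$, it meets $\Pi$ with probability at least $c\,2^{lD-L}$. By (13), all the cylinders at $p$ meet $\Pi$ with probability at least

$$
\prod_{l=1}^m\big(c\,2^{lD-L}\big)^2\ge2^{-2g(m)-C\sigma}\ge n^{-1}2^{J\sigma-C\sigma}.
$$

We can choose at least $c\Delta^{-d}\ge n2^{-C\sigma}$ deterministic sites whose families of cylinders are disjoint. W.h.p. at least half of them are anchored. Given $S$, the anchored sites succeed independently, and the expected number of successes is at least $2^{J\sigma-C\sigma}$. Taking $J>C$ completes the proof. ∎

### B.3 Inserted points

*Proof of Theorem 6.* The lower bound is (12).

For the upper bound, take a shortest segment $[p,p']$ from $\mathcal M_1$ to $\mathcal M_2$. By minimality, the distance from any point of the segment to $\mathcal M$ equals its distance to the nearer endpoint.

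Put $q=2-1/k$ and $t_l=(\Delta/2)q^{l-m}$, where $m$ is the least positive integer for which $t_1\le c_0h$. Since $\Omega$ is bounded, $\log_2\rho=O(k)$, and so $m=\log_2\rho+O(1)$. Also $t_1\asymp h$.

Insert the $2m-1$ points of the segment that lie at distance $t_l$ from an endpoint. By Lemma 7(a), each of the two outermost points is within $(C_0+c_0)h$ of the corresponding sample. Join it to that sample with $O(1)$ further points, spaced at most $c_0h$ apart. The balls that certify these short links contain at most $k/4$ sample points and $O(1)$ inserted points, so the links are mutual edges.

Consecutive segment points, at distances $t$ and $qt$ from $\mathcal M$, are $t-t/k$ apart. In the ball of this radius about either of them, the distance to $\mathcal M$ lies in $[t/k,3t]$. The ball therefore contains no sample points and only $O(\log k)$ inserted points. These links are also mutual edges, so $2\log_2\rho+O(1)$ points suffice.

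For the union graph, insert the midpoint of a closest pair $x\in S_1$, $y\in S_2$. The ball with diameter $[x,y]$ contains no other sample point, since such a point would give a closer cross pair. The midpoint therefore lists both $x$ and $y$. ∎
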